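\documentclass[aps,prl,reprint,10pt,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,braket,mathtools,times}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\dens}[1]{\ket{#1}\!\!\bra{#1}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Vs}{\mathbb{V}_{\!*}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Thrifty shadow estimation by counting Pauli pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Helsen and Walter proved that the statistical penalty for reusing circuits in shadow estimation decays as $(3/4)^k$ when $k$ $\T$-gates are placed between random Clifford unitaries.
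Their proof, like its later refinement, rests on the commutant of the fourth tensor power of the Clifford group.
We give an elementary proof that follows a single number through the circuit and only ever averages over pairs of Pauli operators.
It yields the theorem for all states, all traceless observables and any number of qubits, with the optimal leading constant.
The results for unitary 4-designs and for the Clifford group come out of the same two lemmas.
We also give short proofs of the two accompanying tail bounds, and raise the exponent in the Clifford case to its optimal value.
\end{abstract}
\maketitle

Learning about a large quantum state from a modest number of measurements is a basic task in the operation of a quantum computer.
The shadow estimation protocol of Huang, Kueng and Preskill~\cite{HKP} does this by applying a random circuit to each copy of the state and measuring in the computational basis.
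Since loading a new circuit is often much slower than running the current one again, experiments tend to take many shots per circuit~\cite{Struchalin,Huggins}.
Helsen and Walter (HW)~\cite{HW} named this practice \emph{thrifty shadow estimation} and determined its statistical cost.
Reuse is nearly free for unitary 4-designs, whereas for the Clifford group the extra shots can be worthless (see also the independent work~\cite{ZhouLiu}).
Their main theorem connects these cases: for Clifford circuits interleaved with $k$ $\T$-gates, as in~\cite{Haferkamp,LeoneChaos}, the penalty for reuse falls off as $(3/4)^k$.

The penalty is a fourth moment of the circuit, and it has been studied using the representation theory of the Clifford group~\cite{ZKGG,GNW}.
HW expand in a 30-dimensional commutant, approximate the Weingarten matrices of the Clifford and unitary groups, and estimate how the basis operators pair with the input, the measurement and the $\T$-gate.
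Chen and Zhu~\cite{ChenZhu} used the same commutant to obtain a sharper, two-sided estimate.
Recent work on $\T$-doped circuits also proceeds through the commutant~\cite{Waghmare,Magni}.

Here we prove the theorem without representation theory.
The only property of the Clifford group that the proof needs is that it acts transitively on commuting, and on anticommuting, pairs of Pauli operators.
This is the property from which Webb~\cite{Webb} derived that the group is a 3-design.
It suffices for our fourth moment because, in the Pauli basis, the four factors carry only two distinct labels.

\section{Reusing circuits in shadow estimation}
Let $\rho$ be a state on $n\geq1$ qubits and $O$ a traceless observable, and put $d=2^n$ and $\mu=\tr(O\rho)$.
One draws a random circuit~$U$ and obtains the outcome $x\in\{0,1\}^n$ with probability $\bra{x}U\rho U^\dagger\ket{x}$.
For all circuit sets considered here, the shadow estimator of~$\mu$ is
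\begin{equation}\label{eq:X}
  \bX=(d+1)\bra{x}UOU^\dagger\ket{x}.
\end{equation}
We write $\VV(O,\rho)$ for its variance and $\VV_R(O,\rho)$ for the variance of the average of $R$ shots that share one circuit.
Two such shots are independent given~$U$, so their covariance is $\Vs(O,\rho):=\VV(\EE(\bX|U))$.
Adding up $R$ variances and $R(R-1)$ covariances gives the decomposition found in~\cite{HW,ZhouLiu},
\begin{equation}\label{eq:VR}
  \VV_R(O,\rho)=\frac1R\VV(O,\rho)+\frac{R-1}R\Vs(O,\rho).
\end{equation}
Thus the task is to bound the penalty~$\Vs\geq0$.

Let $\cP$ be the set of Pauli strings in $\{I,X,Y,Z\}^{\otimes n}$ other than the identity.
To a unitary $V$ we attach the number
\begin{equation}\label{eq:Phi}
  \Phi(V)=\frac1d\sum_{P\in\cP}\bigl[\tr(PVOV^\dagger)\tr(PV\rho V^\dagger)\bigr]^2 .
\end{equation}
Let $C$ be a uniformly random Clifford unitary, and let $\T$ be the gate $\operatorname{diag}(1,e^{i\pi/4})$ on the first qubit.
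Our argument consists of two inequalities.
First, if the circuit has the form $U=CV$ with $V$ independent of~$C$, then
\begin{equation}\label{eq:first}
  \Vs(O,\rho)\leq2\,\EE\,\Phi(V).
\end{equation}
Second, for every unitary $V$,
\begin{equation}\label{eq:second}
  \EE_C\,\Phi(\T CV)\leq(1-p)\,\Phi(V)+p\,\frac{3\tr(O^2)}d,
\end{equation}
where $p=d^2/(4(d^2-1))>1/4$.
These are Lemmas~\ref{lem:last} and~\ref{lem:step} of the Supplemental Material, which contains all proofs.

The quantity $\Phi$ and the bound~\eqref{eq:first} are due to Chen and Zhu~\cite[Theorem~3]{ChenZhu}; in their terminology $d\Phi$ is the squared norm of the cross characteristic function.
We rederive their bound from the probability that a random Clifford unitary diagonalizes given Pauli operators, a familiar device in shadow estimation~\cite{Bertoni,Bu}.
What we add is the one-step inequality~\eqref{eq:second}, which involves no fourth moment other than $\Phi$ itself and can therefore be iterated.

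\smallskip\textbf{Unitary 4-designs.}
Multiplying by $\T C$ does not change the Haar measure.
Hence the Haar average of $\Phi$ cannot exceed the fixed point of~\eqref{eq:second}, and we obtain Theorem~2 of~\cite{HW} with an explicit constant.

\begin{theorem}\label{thm:design}
If the circuits form a unitary 4-design, then
\begin{equation*}
  0\leq\VV_R(O,\rho)-\frac1R\VV(O,\rho)\leq\frac{R-1}R\,\frac{6}{2^{n}}\tr(O^2).
\end{equation*}
\end{theorem}

A full fourth-moment calculation lowers the constant from $6$ to~$4$~\cite[Theorem~2]{ChenZhu}.

\smallskip\textbf{Clifford circuits.}
Behind~\eqref{eq:first} is an exact formula.
Evaluating it on a stabilizer state gives Theorem~3 of~\cite{HW}.

\begin{theorem}\label{thm:clifford}
Let the circuit be a uniformly random Clifford unitary, $\rho$ a pure stabilizer state, and $O=\rho-2^{-n}I$.
Then, for every $R$,
\begin{equation*}
  \VV_R(O,\rho)=\frac{2(2^n-1)}{2^n+2}=2+\mathcal O(2^{-n}).
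\end{equation*}
\end{theorem}

\smallskip\textbf{The interpolating circuits.}
We now come to the main theorem.
Let $\mathbb U_k$ denote the ensemble of circuits
\begin{equation*}
  U=C_k\T C_{k-1}\cdots\T C_0,
\end{equation*}
where $C_0,\dots,C_k$ are independent uniformly random Clifford unitaries.
Using~\eqref{eq:second} once for each $\T$-gate, and~\eqref{eq:first} for $C_k$, gives the following.

\begin{theorem}\label{thm:main}
For the ensemble $\mathbb U_k$ with $k\geq0$, every state $\rho$ and every traceless observable $O$,
\begin{multline*}
  0\leq\VV_R(O,\rho)-\frac1R\VV(O,\rho)\\
  \leq\frac{R-1}R\left[2\left(\frac34\right)^{k}+\frac6{2^{n}}\right]\tr(O^2).
\end{multline*}
\end{theorem}

This implies Theorem~4 of~\cite{HW}, in which the bracket is $30(1+\mathcal O(2^{-n}))(3/4+\mathcal O(2^{-n}))^k+\mathcal O(2^{-n})$.
The proof also explains the rate $3/4=1-\frac12\cdot\frac12$.
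A $\T$-gate moves about half of the Pauli strings, and up to small cross terms it halves their contribution to~$\Phi$.

The constants agree with those of Chen and Zhu~\cite[Theorems~3 and~5]{ChenZhu}, so the novelty lies in the proof.
Their result also gives a lower bound for general $O$ and $\rho$ and allows several $\T$-gates per layer, which we do not treat.
Our method does show that neither $2$ nor $3/4$ can be lowered.
For $O$ and $\rho$ as in Theorem~\ref{thm:clifford} it gives exactly
\begin{equation}\label{eq:exact}
  \Vs(O,\rho)=\frac{2(d-1)\bigl(2+(d+1)\lambda^k\bigr)}{(d+2)(d+3)},
\end{equation}
with $\lambda=1-p(1+3/d)$, and this tends to $2(3/4)^k$ as $n\to\infty$.
This example was also treated in~\cite{ChenZhu}, and $\lambda$ is the known decay rate of the stabilizer purity~\cite{LeoneSRE}.

\section{Tails of the shadow estimator}
HW also asked when the plain empirical mean concentrates well enough to replace the median of means.
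Their two answers come from computing moments of all orders.
Both can be reached directly, by arguments independent of the previous section.

\smallskip\textbf{Haar random circuits.}
In this case $\bX$ is a conditional expectation of a quadratic form in a reweighted Gaussian vector.
Jensen's inequality then leaves a single Gaussian integral.
Comparing random unit vectors with Gaussian vectors in this way is a standard idea, see e.g.~\cite{BHLSW}.

\begin{theorem}\label{thm:haartail}
Let $\overline{\bX}$ be the mean of $N$ independent copies of $\bX$ for Haar random circuits, and let $\sigma=\sqrt{\tr(O^2)}>0$.
Then, for all $\eps>0$,
\begin{equation*}
  \PP\bigl(|\overline{\bX}-\mu|\geq\eps\bigr)
  \leq2\exp\left(-N\min\left\{\frac{\eps^2}{12\sigma^2},\frac\eps{4\sigma}\right\}\right).
\end{equation*}
\end{theorem}

Theorem~5 of~\cite{HW} is this bound with $48$ in place of~$12$.

\smallskip\textbf{Clifford circuits.}
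Here one event already rules out good concentration: the circuit may map a stabilizer input to a computational basis state.

\begin{theorem}\label{thm:clifftail}
In the setting of Theorem~\ref{thm:clifford}, let $A,\beta>0$ be constants and $B_n>0$ numbers such that
\begin{equation}\label{eq:tail}
  \PP\bigl(|\bX-\mu|\geq t\bigr)\leq A\exp(-t^\beta/B_n)
\end{equation}
for all $n$ and all $t>0$.
Then $B_n=\Omega(2^{\beta n}/n^2)$.
\end{theorem}

Theorem~6 of~\cite{HW} gives $B_n=\tilde\Omega(2^{\beta n/4})$.
The exponent $\beta n$ is optimal, since $|\bX-\mu|\leq2^n$ and so~\eqref{eq:tail} holds with $A=e$ and $B_n=2^{\beta n}$.

\clearpage
\onecolumngrid
\begin{center}
\Large\textsc{Supplemental Material}
\end{center}

We first establish the inequalities~\eqref{eq:first} and~\eqref{eq:second}, and then prove the theorems in the order in which they were stated.
The main theorem uses only the first section below.
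A proof of the standard transitivity property is included at the end.

\section{Pauli coefficients under random Clifford unitaries}

\subsection{Pauli strings}
For a Hermitian operator $A$ we write $A_P=\tr(AP)\in\mathbb R$.
Orthogonality of the Pauli strings gives Parseval's identity,
\begin{equation}\label{eq:parseval}
  \sum_{P\in\cP}A_PB_P=d\tr(AB)\qquad\text{if }\tr A=0 .
\end{equation}
Put $\chi_{PQ}=1$ if the strings $P$ and $Q$ commute, and $\chi_{PQ}=-1$ otherwise.
Each $P\in\cP$ anticommutes with exactly half of all $d^2$ strings.
The entrywise product of rows $P$ and $P'$ of the $d^2\times d^2$ matrix $\chi$ is the row of the string proportional to $PP'$.
Distinct rows are therefore orthogonal, and $\chi$ has operator norm~$d$.

Throughout, $C$ is a uniformly random Clifford unitary.
We use the following fact (Lemma~\ref{lem:pairs}).
\begin{quote}
\emph{Pair mixing.}
Up to sign, $CPC^\dagger$ is uniform on $\cP$ for every $P\in\cP$.
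For distinct $P,Q\in\cP$, the pair $(CPC^\dagger,CQC^\dagger)$ is, up to signs, uniform among the ordered pairs of distinct elements of $\cP$ with the same commutation relation.
\end{quote}
There are $(d^2-1)d^2/2$ such pairs in the anticommuting case and $(d^2-1)(d^2/2-2)$ in the commuting case.

\subsection{The last Clifford unitary}

\begin{lemma}\label{lem:last}
Let $U=CV$, where $V$ is a random unitary independent of $C$.
Then $\EE(\bX)=\mu$ and $\Vs(O,\rho)\leq2\,\EE\,\Phi(V)$.
\end{lemma}
\begin{proof}
Let $f=\EE(\bX|U)$.
It suffices to show that $\EE_Cf=\mu$ and $\EE_Cf^2\leq\mu^2+2\Phi(V)$ for each fixed~$V$.
Conjugating $O$ and $\rho$ by $V$, we may assume that $V=I$.

For $P\in\cP$, let $\one_P$ be the indicator of the event that $CPC^\dagger$ is diagonal.
The set $\cP$ contains $d-1$ diagonal strings, and these commute with each other.
By pair mixing, $\EE(\one_P)=1/(d+1)$.
For $P\neq Q$, the expectation $\EE(\one_P\one_Q)$ vanishes if $P$ and $Q$ anticommute, and otherwise equals
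\begin{equation*}
  \frac{(d-1)(d-2)}{(d^2-1)(d^2/2-2)}=\frac2{(d+1)(d+2)}.
\end{equation*}
(The last case does not occur for $d=2$.)
The three cases combine to
\begin{equation}\label{eq:pairprob}
  \EE(\one_P\one_Q)=\frac{1+\chi_{PQ}+d\,\delta_{PQ}}{(d+1)(d+2)}\qquad(P,Q\in\cP).
\end{equation}
Let $\xi$ be the vector with entries $\xi_P=O_P\rho_P$, so that $\xi_I=0$, $\sum_P\xi_P=d\mu$ and $\|\xi\|^2=d\,\Phi(I)$.
Taking the diagonal part of an operator deletes exactly the nondiagonal strings from its Pauli expansion.
Applying~\eqref{eq:parseval} to the diagonal parts of $COC^\dagger$ and $C\rho C^\dagger$ thus gives
\begin{equation*}
  f=(d+1)\sum_x\bra xCOC^\dagger\ket x\bra xC\rho C^\dagger\ket x=\frac{d+1}d\sum_{P\in\cP}\one_P\,\xi_P .
\end{equation*}
Hence $\EE f=\mu$ and, by~\eqref{eq:pairprob},
\begin{equation}\label{eq:f2}
  \EE f^2=\frac{d+1}{d+2}\left(\mu^2+\frac{\xi^{\mathsf T}\chi\,\xi}{d^2}+\Phi(I)\right).
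\end{equation}
Since $\xi^{\mathsf T}\chi\,\xi\leq d\|\xi\|^2=d^2\Phi(I)$, this is at most $\mu^2+2\Phi(I)$.
\end{proof}

The same count confirms that~\eqref{eq:X} is the estimator of~\cite{HKP,HW}.
That estimator is $\tr\bigl(O\mathcal F^{-1}(U^\dagger\dens xU)\bigr)$, where $\mathcal F(A)=\EE_U\sum_x\bra xUAU^\dagger\ket x\,U^\dagger\dens xU$.
For $U=C$ we have $\mathcal F(I)=I$ and $\mathcal F(P)=\EE(\one_P)P=P/(d+1)$, so $\mathcal F^{-1}(A)=(d+1)A-\tr(A)I$.
This map commutes with unitary conjugation, so it is the same for $U=CV$.

\subsection{One $\T$-gate}

\begin{lemma}\label{lem:step}
Let $p=d^2/(4(d^2-1))\in(\frac14,\frac13]$.
For every unitary $V$,
\begin{equation*}
  \EE_C\,\Phi(\T CV)\leq(1-p)\,\Phi(V)+p\,\frac{3\tr(O^2)}d .
\end{equation*}
\end{lemma}
\begin{proof}
Again we may assume that $V=I$.
Put $a_P=(COC^\dagger)_P$ and $b_P=(C\rho C^\dagger)_P$.
Since $C$ permutes $\cP$ up to signs, $\sum_{P\in\cP}a_P^2b_P^2=d\,\Phi(I)$.
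We compute how the $\T$-gate changes this sum.

Strings that begin with $I$ or $Z$ commute with $\T$.
The others form $d^2/4$ anticommuting pairs $P=X\otimes W$, $Q=Y\otimes W$, for which $\T^\dagger P\T=(P-Q)/\sqrt2$ and $\T^\dagger Q\T=(P+Q)/\sqrt2$.
The gate therefore replaces the contribution $a_P^2b_P^2+a_Q^2b_Q^2$ of such a pair by
\begin{align}
  \tfrac14(a_P-a_Q)^2(b_P-b_Q)^2+\tfrac14(a_P+a_Q)^2(b_P+b_Q)^2
  &=\tfrac12(a_P^2+a_Q^2)(b_P^2+b_Q^2)+2(a_Pb_Q)(a_Qb_P)\nonumber\\
  &\leq\tfrac12(a_P^2b_P^2+a_Q^2b_Q^2)+\tfrac32(a_P^2b_Q^2+a_Q^2b_P^2),\label{eq:rotate}
\end{align}
where we used $2uv\leq u^2+v^2$.

To bound the cross terms, fix $P'\in\cP$.
The operator $(\rho-P'\rho P')/2$ consists of those terms in the Pauli expansion of $\rho$ that anticommute with $P'$.
By~\eqref{eq:parseval},
\begin{equation}\label{eq:anti}
  \sum_{Q':\,\chi_{P'Q'}=-1}\rho_{Q'}^2=\frac d2\Bigl(\tr(\rho^2)-\tr(\rho P'\rho P')\Bigr)\leq\frac d2,
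\end{equation}
because $\rho$ and $P'\rho P'$ are both states.
Pair mixing (for $C^\dagger$) and $\sum_{P'}O_{P'}^2=d\tr(O^2)$ now give
\begin{equation}\label{eq:averages}
  \EE(a_P^2b_P^2)=\frac{d\,\Phi(I)}{d^2-1},
  \qquad
  \EE(a_P^2b_Q^2)=\frac2{d^2(d^2-1)}\sum_{P',Q':\,\chi_{P'Q'}=-1}O_{P'}^2\rho_{Q'}^2\leq\frac{\tr(O^2)}{d^2-1},
\end{equation}
and likewise with $P$ and $Q$ exchanged.
By~\eqref{eq:rotate}, the expected change in the contribution of one pair is at most $(3\tr(O^2)-d\,\Phi(I))/(d^2-1)$.
Summing over the $d^2/4$ pairs and dividing by $d$ proves the lemma.
\end{proof}

\section{Variance bounds}
In view of~\eqref{eq:VR}, we restate Theorems~\ref{thm:design} and~\ref{thm:main} as bounds on $\Vs$.

\begin{restated}[Theorem~\ref{thm:design}, restated]
For a unitary 4-design, $\Vs(O,\rho)\leq6\tr(O^2)/d$.
\end{restated}
\begin{proof}
Both $\mathcal F$ and $\Vs$ are determined by the first four moments of the circuit, so we may take $U$ to be Haar random.
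For $C$ independent of $U$, the products $CU$ and $\T CU$ are then Haar random too.
Lemma~\ref{lem:step} gives $\EE\,\Phi(U)\leq(1-p)\,\EE\,\Phi(U)+3p\tr(O^2)/d$, that is, $\EE\,\Phi(U)\leq3\tr(O^2)/d$.
Now apply Lemma~\ref{lem:last} to $CU$.
\end{proof}

\begin{restated}[Theorem~\ref{thm:clifford}, restated]
For the Clifford group, a pure stabilizer state $\rho$ and $O=\rho-I/d$, we have $\VV_R(O,\rho)=2(d-1)/(d+2)$.
\end{restated}
\begin{proof}
The outcome distribution of the stabilizer state $C\rho C^\dagger$ is uniform on its support.
Thus $\bX=(d+1)(\bra xC\rho C^\dagger\ket x-1/d)$ is determined by $C$, and $\VV_R=\Vs$ for every $R$.
The vector $\xi$ in~\eqref{eq:f2} is the indicator of the $d-1$ strings in $\cP$ that stabilize $\rho$ up to sign.
These commute, so $\Phi(I)=\mu=(d-1)/d$ and $\xi^{\mathsf T}\chi\,\xi=d^2\mu^2$.
Therefore
\begin{equation*}
  \Vs(O,\rho)=\frac{d+1}{d+2}(2\mu^2+\mu)-\mu^2=\frac{2(d-1)}{d+2}.\qedhere
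\end{equation*}
\end{proof}

\begin{restated}[Theorem~\ref{thm:main}, restated]
For the ensemble $\mathbb U_k$, we have $\Vs(O,\rho)\leq\bigl(2(3/4)^k+6/d\bigr)\tr(O^2)$.
\end{restated}
\begin{proof}
Let $V_0=I$ and $V_{j+1}=\T C_jV_j$, so that $U=C_kV_k$, and put $\varphi_j=\EE\,\Phi(V_j)$.
Since $\rho_P^2\leq1$, Parseval's identity gives $\varphi_0\leq\tr(O^2)$.
By Lemma~\ref{lem:step} and induction,
\begin{equation*}
  \varphi_k\leq(1-p)^k\varphi_0+\frac{3\tr(O^2)}d\leq\left[\left(\frac34\right)^k+\frac3d\right]\tr(O^2).
\end{equation*}
Finally, $\Vs(O,\rho)\leq2\varphi_k$ by Lemma~\ref{lem:last}.
\end{proof}

\begin{proof}[Proof of the sharpness formula~\eqref{eq:exact}]
Let $\rho$ be any pure state and $O=\rho-I/d$, a form that is preserved by unitary conjugation.
Then $\mu=(d-1)/d$ and $O_P=\rho_P$ for $P\in\cP$, so~\eqref{eq:rotate} is an equality.
Moreover $\tr(\rho P\rho P)=\rho_P^2$, so the identity in~\eqref{eq:anti} gives
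\begin{equation*}
  \sum_{P,Q:\,\chi_{PQ}=-1}\rho_P^2\rho_Q^2=\frac{d^2}2\bigl(\mu-\Phi(I)\bigr),
  \qquad\text{and hence}\qquad
  \frac{\xi^{\mathsf T}\chi\,\xi}{d^2}=\mu^2-\mu+\Phi(I).
\end{equation*}
We insert these into~\eqref{eq:averages} and~\eqref{eq:f2}, applied to the states $V_j\rho V_j^\dagger$, and obtain
\begin{equation*}
  \varphi_{j+1}=(1-p)\varphi_j+\frac{3p}d(\mu-\varphi_j),
  \qquad
  \Vs(O,\rho)=\frac{2\bigl((d+1)\varphi_k-\mu\bigr)}{d+2}.
\end{equation*}
For a stabilizer state $\varphi_0=\mu$, so $\varphi_k=\mu(3+d\lambda^k)/(d+3)$, and~\eqref{eq:exact} follows.
\end{proof}

\section{Tail bounds}

\begin{restated}[Theorem~\ref{thm:haartail}, restated]
For Haar random circuits, $\PP(|\overline\bX-\mu|\geq\eps)\leq2\exp\bigl(-N\min\{\eps^2/(12\sigma^2),\eps/(4\sigma)\}\bigr)$.
\end{restated}
\begin{proof}
We have $\bX=(d+1)\bra\psi O\ket\psi$, where $\ket\psi=U^\dagger\ket x$ has density $d\bra\psi\rho\ket\psi$ with respect to the uniform measure on unit vectors.
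Let $g\in\mathbb C^d$ have the Gaussian density $\pi^{-d}e^{-\|g\|^2}$, and write $g=\sqrt s\,\phi$ with $\|\phi\|=1$.
Then $\phi$ is uniform and independent of $s$, while $\EE(s)=d$ and $\EE(s^2)=d(d+1)$.

Reweight the law of $g$ by the factor $\bra g\rho\ket g=(s/d)\cdot d\bra\phi\rho\ket\phi$.
Under the new law, $s$ and $\phi$ are still independent, $s$ has mean $d+1$, and $\phi$ is distributed as $\psi$.
So the conditional expectation of $\bra gO\ket g$ given $\phi$ is distributed as $\bX$.
For $|t|\leq1/(2\sigma)$, Jensen's inequality and Gaussian integration in an eigenbasis of $O$ yield
\begin{equation*}
  \EE\bigl(e^{t\bX}\bigr)\leq\int_{\mathbb C^d}\frac{\mathrm{d}g}{\pi^d}\,\bra g\rho\ket g\,e^{-\bra g(I-tO)\ket g}=\frac{\tr\bigl(\rho(I-tO)^{-1}\bigr)}{\det(I-tO)}.
\end{equation*}
Each eigenvalue $u$ of $tO$ satisfies $|u|\leq1/2$, and hence both $(1-u)^{-1}\leq1+u+2u^2$ and $(1-u)^{-1}\leq e^{u+u^2}$.
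Using the first bound for the trace, and the second with $\tr O=0$ for the determinant, we get
\begin{equation*}
  \EE\bigl(e^{t\bX}\bigr)\leq(1+t\mu+2t^2\sigma^2)\,e^{t^2\sigma^2}\leq e^{t\mu+3t^2\sigma^2}.
\end{equation*}
Take $t=\min\{\eps/(6\sigma^2),1/(2\sigma)\}$.
By independence and Markov's inequality, each of the two tails of $\overline\bX$ has probability at most $e^{N(3t^2\sigma^2-t\eps)}\leq e^{-Nt\eps/2}$.
\end{proof}

\begin{restated}[Theorem~\ref{thm:clifftail}, restated]
For the Clifford group, a pure stabilizer state $\rho$ and $O=\rho-I/d$, the bound~\eqref{eq:tail} forces $B_n=\Omega(2^{\beta n}/n^2)$.
\end{restated}
\begin{proof}
The state $C\rho C^\dagger$ is uniform among the pure stabilizer states, of which there are $2^n\prod_{j=1}^n(2^j+1)$~\cite{AG}.
It is therefore a computational basis state with probability $\prod_{j=1}^n(2^j+1)^{-1}\geq2^{-n(n+3)/2}$.
In that event $\bX=(d+1)\mu$, so $\bX-\mu=d-1$.
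Setting $t=d-1$ in~\eqref{eq:tail} and taking logarithms gives
\begin{equation*}
  \frac{(2^n-1)^\beta}{B_n}\leq\ln A+\frac{n(n+3)}2\ln2 .\qedhere
\end{equation*}
\end{proof}

\section{A technical lemma}
Pair mixing is well known (see~\cite{Webb}) and is a special case of Witt's extension theorem.
We recall the usual argument by symplectic transvections.
A uniformly random group element sends any point to a uniformly random point of its orbit, so only transitivity has to be shown.

\begin{lemma}\label{lem:pairs}
Up to signs, the Clifford group acts transitively on $\cP$, and on the ordered pairs of distinct elements of $\cP$ with a given commutation relation.
\end{lemma}
\begin{proof}
For anticommuting strings $Q$ and $W$, the operator $H_{QW}=(Q+W)/\sqrt2$ is a Hermitian unitary.
It conjugates a string $P$ to $\pm P$ if $\chi_{PQ}=\chi_{PW}$, and to $\pm PQW$ otherwise.
So it is a Clifford unitary, and it exchanges $Q$ and $W$.

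Let $Q,Q'\in\cP$ be distinct.
We claim that some Clifford unitary maps $Q$ to $Q'$, and that it can be chosen to fix, up to sign, any one given $P\in\cP\setminus\{Q,Q'\}$ with $\chi_{PQ}=\chi_{PQ'}$.
If $Q$ and $Q'$ anticommute, take $H_{QQ'}$.
If they commute, take $H_{WQ'}H_{QW}$, where $W$ anticommutes with $Q$ and $Q'$ and, if $P$ is given, satisfies $\chi_{PW}=\chi_{PQ}$.
Such a $W$ exists because commutation is a nondegenerate bilinear form on the space $\mathbb F_2^{2n}$ of strings modulo phases, so its values on linearly independent strings can be prescribed freely.
The only possible dependence is $P\propto QQ'$, and then $\chi_{PW}=1=\chi_{PQ}$ holds automatically.

To map one pair to another, use the claim once to match the first entries, and once more to match the second entries while keeping the first fixed.
\end{proof}

\end{document}
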